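# Optimal Pricing in Repeated Posted-Price Auctions via Convex Tariffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the two theorems of Vanunts and Drutsa on a seller who commits to a pricing algorithm against a strategic buyer with a fixed private valuation. Their key theorem reduces optimal pricing against a less patient buyer to the maximization of a multivariate analogue of Myerson's functional. We give a short self-contained proof, in which one explicit formula replaces the repeated modification of the price tree and all the accompanying inductions. The proof also yields the matrix of the functional in closed form, and its main step remains valid in the infinite game. The other theorem, that the constant Myerson price is optimal under equal discounts, is proved by one telescoping sum.

## 1 Introduction

In online advertising, a seller often meets the same buyer many times and can make each price depend on the buyer's earlier decisions. A strategic buyer takes this into account when he decides what to accept. Whether such pricing helps the seller depends on how the two sides discount the future.

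Vanunts and Drutsa [10, 11] studied this question for a known valuation distribution $D$, and the main text of [10] contains two theorems. By the first, under equal discounts it is optimal to always offer the Myerson price, a maximizer of $H_D(p)=p\,\mathbb P_{V\sim D}[V\ge p]$. The second, which they single out as their key result, concerns a $T$-round game with a less patient buyer. It identifies the optimal revenue with the maximum of an explicit functional of $2^T-1$ ordered variables. We prove both at full strength (Theorems 1 and 2), using no result from [10] or from auction theory.

The original proof of Theorem 2 works on the tree of prices. It takes, in a suitable order, the strategies that no buyer would choose, and changes prices until each becomes optimal for some valuation. Every step requires checks on the signs of the prices and on the effect on other strategies [10, Prop. 3]. Three inductions then parametrize the resulting algorithms [10, Lemma 5 and App. A.6].

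Our proof works with total payments instead. We plot the cost of each strategy against the quantity it buys, take the lower convex envelope, and charge the increments of this envelope. A strategy chosen by the buyer then costs the same as before, while none of its initial segments costs more. So payments are only postponed, which cannot hurt the more patient seller (Proposition 1). The variables of the functional are the slopes of the envelope, and they are ordered by convexity.

## 2 Preliminaries, problem statement and related work

### 2.1 Setup of repeated posted-price auctions

The game has $T\in\mathbb N\cup\{\infty\}$ rounds, with one good for sale in each. A *node* of round $t$ is a binary string of length $t-1$. A *pricing algorithm* $\mathcal A$ assigns a price $\mathcal A(\mathfrak n)\in[0,\infty)$ to each node $\mathfrak n$, and $\mathfrak A$ denotes the set of all algorithms. A *buyer strategy* is a sequence $\mathbf a\in\{0,1\}^T$, where $a_t=1$ means acceptance of the price $p_t=\mathcal A(a_1\dots a_{t-1})$.

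The buyer and the seller have non-negative discount sequences $\gamma^B$ and $\gamma^S$ with finite sums $\Gamma^B$ and $\Gamma^S$. The *quantity*, the *cost* and the *revenue* of a strategy are
$$
q(\mathbf a)=\sum_t\gamma^B_ta_t,\qquad c_{\mathcal A}(\mathbf a)=\sum_t\gamma^B_ta_tp_t,\qquad r_{\mathcal A}(\mathbf a)=\sum_t\gamma^S_ta_tp_t .
$$
The buyer knows $\mathcal A$ and his valuation $v\ge0$. He plays a strategy that is *optimal for $v$*, i.e., one that attains
$$
S(v)=\max_{\mathbf a}\,\bigl(v\,q(\mathbf a)-c_{\mathcal A}(\mathbf a)\bigr).
$$
The maximum exists (Appendix A), and ties are broken arbitrarily. The revenue of the chosen strategy is the *strategic revenue* $\mathrm{SRev}(\mathcal A,v)$.

### 2.2 Notation and auxiliary definitions

We write $\mathbf a_{1:t}=a_1\dots a_t$ and identify a finite string with the strategy that continues it by zeros.

**Remark 1.** Rejecting everything is free, so $S\ge0$ and $S(0)=0$. In particular, optimal strategies have finite cost. Let $\mathbf a$ be optimal for $u$ and $\mathbf b$ be optimal for $v>u$. Neither buyer gains by copying the other, so
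$$
u\,\bigl(q(\mathbf b)-q(\mathbf a)\bigr)\le c_{\mathcal A}(\mathbf b)-c_{\mathcal A}(\mathbf a)\le v\,\bigl(q(\mathbf b)-q(\mathbf a)\bigr). \tag{1}
$$
The outer terms give $q(\mathbf b)\ge q(\mathbf a)$, and then the left inequality gives $c_{\mathcal A}(\mathbf b)\ge c_{\mathcal A}(\mathbf a)$.

### 2.3 Problem statement

As in [10], the valuation $V\sim D$ is non-negative, has a finite mean, and has a continuous distribution function $F_D$. The seller maximizes $\mathbb E[\mathrm{SRev}(\mathcal A,V)]$ over $\mathcal A\in\mathfrak A$.

Put $G=1-F_D$, so that $H_D(p)=pG(p)$. This function is continuous, and $H_D(p)\le\mathbb E[V\,\mathbb I_{\{V>p\}}]\to0$ as $p\to\infty$. Hence it has a leftmost maximizer $p^*$, the *Myerson price*.

### 2.4 Related work

The case of equal discounts is classical. It can be reduced to a single round, as in Baron and Besanko [1] and Devanur, Peres and Sivan [3]. One then invokes the optimality of a posted price, due to Myerson [6] and Riley and Zeckhauser [7]. The proof in [10] is direct and uses almost-everywhere derivatives and Stieltjes integration by parts. Ours is a discrete version of the classical argument based on (1). It needs no calculus, but we claim no new idea for it.

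For a less patient buyer, the only earlier proof we know is that of Vanunts and Drutsa. The functional, its coordinates, and the idea of postponing payments at no cost to the buyer are theirs. Zuo [9] also postpones payments, round by round, to turn direct mechanisms into menus.

The convex envelope we use is known in static mechanism design as the *canonical pricing function*; see Hart and Reny [4, App. A.2] and Ben-Moshe, Hart and Nisan [2, Sec. 2.3]. Reading a tariff as a list of prices for successive increments is standard in nonlinear pricing [8]. Kalinin [5] builds a repeated mechanism from a convex surplus function in a different model, with random prices and no discounting. Our contribution is the observation that the canonical pricing function, charged along the tree, performs all the postponements at once and also supplies the parametrization.

## 3 Equal discounts of the seller and the buyer

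Let $\mathcal A^*_D$ be the algorithm that offers $p^*$ at every node. The buyer takes all goods if $v>p^*$ and none if $v<p^*$, so its expected revenue is $\Gamma^SH_D(p^*)$.

**Theorem 1** ([10, Th. 1]). *Let $T\le\infty$ and $\gamma^S=\gamma^B$. Then every $\mathcal A\in\mathfrak A$ satisfies*
$$
\mathbb E[\mathrm{SRev}(\mathcal A,V)]\le\mathbb E[\mathrm{SRev}(\mathcal A^*_D,V)].
$$

*Proof.* Here revenue equals cost, so $\mathrm{SRev}(\mathcal A,\cdot)$ is non-decreasing by Remark 1. Fix $\varepsilon>0$, and let $Q_j$ and $R_j$ be the quantity and the cost of the strategy chosen at the valuation $j\varepsilon$. Both sequences are non-decreasing, $R_0=0$, and $0\le Q_j\le\Gamma^S$. Rounding $V$ up to a multiple of $\varepsilon$ and applying (1), we get
$$
\begin{aligned}
\mathbb E[\mathrm{SRev}(\mathcal A,V)]&\le\sum_{j\ge0}G(j\varepsilon)\,(R_{j+1}-R_j)\\
&\le\sum_{j\ge0}G(j\varepsilon)\,(j\varepsilon+\varepsilon)\,(Q_{j+1}-Q_j)\le\bigl(H_D(p^*)+\varepsilon\bigr)\,\Gamma^S .
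\end{aligned}
$$
Let $\varepsilon\to0$. ∎

## 4 Less patient buyer

From now on the discounts are positive and the ratios
$$
\lambda_t=\gamma^S_t/\gamma^B_t
$$
are non-decreasing. This is the condition $\gamma^B_{t+1}/\gamma^B_t\le\gamma^S_{t+1}/\gamma^S_t$ on discount rates used in [10]. We put $\lambda_0=0$.

### 4.1 Finite games: multivariate optimization functional

Let $T<\infty$.

**Definition 1.** A *tariff* is a real function $\varphi$ of the quantity with $\varphi(0)=0$. At a node $\mathfrak n$ of round $t$, it defines the price
$$
\mathcal A_\varphi(\mathfrak n)=\frac{\varphi\bigl(q(\mathfrak n)+\gamma^B_t\bigr)-\varphi\bigl(q(\mathfrak n)\bigr)}{\gamma^B_t}. \tag{2}
$$

These prices are non-negative if $\varphi$ is non-decreasing. Round $t$ contributes $\varphi(q(\mathbf b_{1:t}))-\varphi(q(\mathbf b_{1:t-1}))$ to the cost of a strategy $\mathbf b$, whether $b_t$ is $0$ or $1$. Therefore
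$$
c_{\mathcal A_\varphi}(\mathbf b)=\varphi(q(\mathbf b)). \tag{3}
$$

**Proposition 1.** *Let $\mathcal A\in\mathfrak A$ have the optimal surplus function $S$, and put*
$$
\varphi(x)=\sup_{u\ge0}\,\bigl(ux-S(u)\bigr),\qquad 0\le x\le\Gamma^B. \tag{4}
$$
*Then $\varphi$ is a convex non-decreasing tariff. If $\mathbf a$ is optimal for $v$ against $\mathcal A$, then it is optimal for $v$ against $\mathcal A_\varphi$, and $r_{\mathcal A_\varphi}(\mathbf a)\ge r_{\mathcal A}(\mathbf a)$.*

*Proof.* As a supremum of non-decreasing affine functions, $\varphi$ is convex and non-decreasing. Also $\varphi(0)=-\inf S=0$. Since $S(u)\ge u\,q(\mathbf b)-c_{\mathcal A}(\mathbf b)$ for all $u$, we have
$$
\varphi(q(\mathbf b))\le c_{\mathcal A}(\mathbf b)\quad\text{for every strategy }\mathbf b. \tag{5}
$$
So $\varphi$ is finite and, by (3), no strategy costs more under $\mathcal A_\varphi$ than under $\mathcal A$.

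By (3) and (4), no strategy gives the valuation $v$ a surplus above $S(v)$ against $\mathcal A_\varphi$. The strategy $\mathbf a$ gave exactly $S(v)$ against $\mathcal A$, and its cost has not risen. Hence $\mathbf a$ is still optimal, and its cost is unchanged.

Finally, under any algorithm, $c(\mathbf a)-c(\mathbf a_{1:t-1})=\sum_{s\ge t}\gamma^B_sa_sp_s$. Exchanging the order of summation gives
$$
r(\mathbf a)=\sum_t(\lambda_t-\lambda_{t-1})\,\bigl(c(\mathbf a)-c(\mathbf a_{1:t-1})\bigr). \tag{6}
$$
The weights $\lambda_t-\lambda_{t-1}$ are non-negative. When we pass from $\mathcal A$ to $\mathcal A_\varphi$, the term $c(\mathbf a)$ stays the same and no term $c(\mathbf a_{1:t-1})$ increases. So $r(\mathbf a)$ does not decrease. ∎

It remains to compute the revenue of a convex tariff. Following [10], we call $\gamma^B$ *regular* if distinct strategies have distinct quantities, and we assume this through Section 4.2. Put $k=2^T-1$. List the strategies as $\mathbf a^0,\dots,\mathbf a^k$ so that their quantities satisfy $0=q_0<\dots<q_k$, and let
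$$
\delta_j=q_j-q_{j-1},\qquad \Delta^k=\{\mathbf v\in\mathbb R^k:\ 0\le v_1\le\dots\le v_k\}.
$$

There are $k$ nodes, so the prices form a vector in $\mathbb R^k$. The functional of [10] is built from four $k\times k$ matrices:

- $K^B$ and $K^S$ send a price vector $\mathcal A$ to $(c_{\mathcal A}(\mathbf a^i))_{i=1}^k$ and $(r_{\mathcal A}(\mathbf a^i))_{i=1}^k$, respectively;
- $J$ takes differences: $(J\mathbf x)_i=x_i-x_{i-1}$, where $x_0=0$;
- $Z=\mathrm{diag}(1/\delta_1,\dots,1/\delta_k)$.

The prices (2) depend on $\varphi$ only through its *slopes* $v_j=(\varphi(q_j)-\varphi(q_{j-1}))/\delta_j$, so we also denote them by $\mathcal A_{\mathbf v}$. Every $\mathbf v\in\mathbb R^k$ is the slope vector of some tariff, and (3) says that $ZJK^B\mathcal A_{\mathbf v}=\mathbf v$. Thus the square matrix $ZJK^B$ is onto, so $K^B$ is invertible and
$$
\mathcal A_{\mathbf v}=(K^B)^{-1}J^{-1}Z^{-1}\mathbf v. \tag{7}
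$$
With $G(\mathbf v)=(G(v_j))_{j=1}^k$, the functional is
$$
L(\mathbf v)=G(\mathbf v)^{\top}\,\Xi\,\mathbf v,\qquad \Xi=JK^S(K^B)^{-1}J^{-1}Z^{-1}.
$$

**Proposition 2.** *If $\mathbf v\in\Delta^k$, then $\mathcal A_{\mathbf v}\in\mathfrak A$, the buyer's optimal strategy against it is almost surely unique, and $\mathbb E[\mathrm{SRev}(\mathcal A_{\mathbf v},V)]=L(\mathbf v)$.*

*Proof.* The prices are non-negative because the slopes are. By (3), the surplus of $\mathbf a^i$ is $\sum_{j\le i}\delta_j(V-v_j)$. Almost surely $V\notin\{v_1,\dots,v_k\}$, and then the unique maximizer is $i=\#\{j:v_j<V\}$, since the $v_j$ are ordered.

Write $\rho_i=r_{\mathcal A_{\mathbf v}}(\mathbf a^i)$, so that $\rho_0=0$. The strategic revenue is almost surely $\sum_j\mathbb I_{\{V>v_j\}}(\rho_j-\rho_{j-1})$. By (7), its expectation is
$$
\sum_{j=1}^kG(v_j)\,(\rho_j-\rho_{j-1})=G(\mathbf v)^\top JK^S\mathcal A_{\mathbf v}=L(\mathbf v). \tag{8}
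$$
∎

**Theorem 2** ([10, Th. 2]). *In a $T$-round game, let $\gamma^B$ be regular and let $\gamma^S_t/\gamma^B_t$ be non-decreasing. Then*
$$
\max_{\mathcal A\in\mathfrak A}\mathbb E[\mathrm{SRev}(\mathcal A,V)]=\max_{\mathbf v\in\Delta^k}L(\mathbf v).
$$
*If $\mathbf v$ maximizes $L$, then $\mathcal A_{\mathbf v}$ is optimal. If $\mathcal A$ is optimal, then the slopes of its tariff (4) maximize $L$.*

*Proof.* By Proposition 2, each value $L(\mathbf v)$ with $\mathbf v\in\Delta^k$ is earned by $\mathcal A_{\mathbf v}$. Conversely, let $\mathcal A\in\mathfrak A$. Its tariff (4) is convex and non-decreasing, so its slope vector $\mathbf v$ lies in $\Delta^k$. By Proposition 1, the strategy chosen against $\mathcal A$ is optimal against $\mathcal A_{\mathbf v}$ and brings at least as much revenue there. By Proposition 2, it is almost surely the strategy chosen there. Hence
$$
\mathbb E[\mathrm{SRev}(\mathcal A,V)]\le\mathbb E[\mathrm{SRev}(\mathcal A_{\mathbf v},V)]=L(\mathbf v).
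$$
So the two suprema are equal, and maximizers correspond as stated. That the suprema are attained is taken for granted in [10]; we verify it in Appendix A. ∎

### 4.2 Finite games: explicit matrix and case study

No matrix inversion is needed to find $\Xi$. For $j\le i$, let $\Lambda_{ij}=\lambda_t$, where $t$ is the first round with $q(\mathbf a^i_{1:t})\ge q_j$. For $j>i$, let $\Lambda_{ij}=0$. By (2), a buyer who follows $\mathbf a^i$ incurs the part $\delta_jv_j$ of his cost in exactly this round $t$. Thus $\rho_i=\sum_j\Lambda_{ij}\delta_jv_j$, and
$$
\Xi_{ij}=(\Lambda_{ij}-\Lambda_{i-1,j})\,\delta_j .
$$
In particular, $\Xi$ is lower triangular with a positive diagonal.

For example, let $T=2$, $\gamma^B=(1,b)$ and $\gamma^S=(1,s)$, where $0<b<s<1$. The strategies are ordered as $00,01,10,11$, and $\delta=(b,1-b,b)$. We get
$$
\Lambda=\begin{pmatrix}s/b&0&0\\1&1&0\\1&1&s/b\end{pmatrix},\qquad
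\Xi=\begin{pmatrix}s&0&0\\b-s&1-b&0\\0&0&s\end{pmatrix},
$$
in agreement with [10, App. A.7].

### 4.3 Infinite game

A strategy is *active* if it is optimal for some valuation. The transformation in [10, Prop. 3] makes all strategies active without loss of revenue. It relies on the last accepted round of a strategy, and the authors ask whether it has an analogue for $T=\infty$. Formula (4) provides one.

**Proposition 3.** *Proposition 1 holds for $T=\infty$, except that $\varphi(\Gamma^B)$ may be infinite. Every strategy other than $1^\infty$ is active for $\mathcal A_\varphi$. If $\gamma^B$ is regular, then*
$$
\mathbb E[\mathrm{SRev}(\mathcal A,V)]\le\mathbb E[\mathrm{SRev}(\mathcal A_\varphi,V)].
$$

*Proof.* Applying (5) to the finite strings $1^t$ shows that $\varphi$ is finite on $[0,\Gamma^B)$, so the prices (2) are defined. Exchanging two suprema gives $\sup_t\varphi(q(\mathbf b_{1:t}))=\varphi(q(\mathbf b))$, so (3) holds. Identity (6) holds for every strategy of finite cost, because all its terms are non-negative. The rest of the proof of Proposition 1 is unchanged.

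If $\mathbf b\ne1^\infty$, then $q(\mathbf b)<\Gamma^B$, and $\varphi$ has a finite right derivative $v\ge0$ at $q(\mathbf b)$. By convexity and (3), $\mathbf b$ is optimal for $v$.

Now let $\gamma^B$ be regular. To each valuation with two optimal strategies against $\mathcal A_\varphi$, assign the non-empty open interval between their quantities. By Remark 1, different valuations get disjoint intervals. So there are at most countably many such valuations, and the optimal strategy is almost surely unique. The inequality follows as in Theorem 2. ∎

## 5 Conclusions

Under the hypotheses of Theorem 2, the seller loses nothing by charging a convex tariff on the discounted quantity bought so far. The reduction of Vanunts and Drutsa is this fact written in terms of the slopes of the tariff. The greater patience of the seller serves only to make the weights in (6) non-negative, and regularity serves only to order the strategies and exclude ties.

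## A Missing proofs

### A.1 Existence of an optimal strategy (from Section 2.1)

On the compact space $\{0,1\}^T$, the function $q$ is continuous. The function $c_{\mathcal A}$ is the supremum of its continuous partial sums, so it is lower semicontinuous. Hence $vq-c_{\mathcal A}$ is upper semicontinuous and attains its maximum. ∎

### A.2 Existence of a maximum point of $L$ (from Section 4.1)

All prefixes of $\mathbf a^j$ have quantity at most $q_j$, so $\rho_j$ is a linear function of $v_1,\dots,v_j$ alone. The $j$-th term of (8) is therefore a continuous function of these variables. On $\Delta^k$, its absolute value is at most $C\,H_D(v_j)$ for some constant $C$.

Take a maximizing sequence in $\Delta^k$ that converges in $[0,\infty]^k$, and let $v^*_1,\dots,v^*_m$ be the finite coordinates of its limit. The terms of (8) with $j>m$ tend to zero, since $H_D$ vanishes at infinity. So $\sup L$ is the sum of the first $m$ terms at $(v_1^*,\dots,v_m^*)$. If $m=k$, we are done.

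Otherwise, consider $(v^*_1,\dots,v^*_m,w,\dots,w)\in\Delta^k$ for large $w$. The remaining terms add up to $G(w)(\rho_k-\rho_m)$. Here $\rho_m$ does not depend on $w$, while $\rho_k\ge\lambda_1c_{\mathcal A_{\mathbf v}}(\mathbf a^k)\ge\lambda_1\delta_kw$. For large $w$ this sum is non-negative, so the point maximizes $L$. ∎
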